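# Can Momentum Accelerate Frank Wolfe Without Curvature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is known to speed up Frank Wolfe (FW) type algorithms when the solution of the linear subproblem is unique and stable. We show that neither property is needed. Suppose that the constraint set is a Minkowski sum of any number of convex sets of dimension at most $b$, or a limit of such sums. This class contains all zonotopes, the $\ell_p$ norm balls with $2\le p\le\infty$, products of small simplices, and their linear images. We design a randomized momentum variant of FW whose expected error after $k$ linear subproblems is
$$\tilde{\mathcal O}\Big(\frac{\mathrm{poly}(b)\,LD^2}{k^{(\sqrt{17}-1)/2}}\Big),\qquad \frac{\sqrt{17}-1}{2}>1.56,$$
for every $L$-smooth convex objective. The bound is free of the dimension, the number of summands and the location of the minimizer. The algorithm does not use the summands, $L$, the diameter $D$, or any norm. By duality, any Lipschitz sum of convex functions of $b$ linear forms each can be minimized with $\tilde{\mathcal O}(\mathrm{poly}(b)\,\epsilon^{-1.281})$ black-box subgradients, in any dimension.

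## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is convex and compact. A minimizer is written $x^*$. The set can be accessed only by minimizing linear functions over it, an operation called an *FW step*.

The FW method (Frank and Wolfe, 1956) has error $\mathcal O(LD^2/k)$ after $k$ such steps. No algorithm that averages their outputs can do better on a simplex with at least $2k$ vertices (Jaggi, 2013; Lan, 2013).

Li, Coutiño, Giannakis and Leus (2020) asked when momentum improves this rate. Their accelerated Frank Wolfe (AFW) attains $\tilde{\mathcal O}(1/k^2)$ on certain active norm ball constraints. They attribute the difficulty in general to non-unique FW steps, whose outputs can jump between distant points.

Such jumps occur on every polytope, and they make FW slow even on a square. We show that they do not preclude acceleration. If $\mathcal X$ is built by adding pieces of dimension $b$, the $1/k$ barrier lasts for only $\mathrm{poly}(b)$ steps, however large $d$ is.

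### 1.1 Related works

*FW with faster rates.* Curvature of $\mathcal X$ is the usual source of dimension-free acceleration (Garber and Hazan, 2015; Wirth, Kerdreux and Pokutta, 2023; Pokutta, 2026a). For strongly convex objectives on strongly convex sets, the optimal rate is now known to be $k^{-4}$ (Grimmer and Liu, 2026; Pokutta, 2026b). Smoothness of the set is not a substitute (Pokutta, 2026c). Linear rates on polytopes need a growth condition on $f$ and involve geometric constants of the polytope (Lacoste-Julien and Jaggi, 2015; Garber, 2026). We know of no published bound that beats $LD^2/k$ uniformly over zonotopes.

*Momentum and smoothing.* Conditional gradient sliding (CGS) of Lan and Zhou (2016) needs $\mathcal O(1/\sqrt\epsilon)$ gradients, but $\mathcal O(1/\epsilon)$ FW steps. The work closest to ours is Dubois-Taine et al. (2022), who combine momentum with averages of randomly perturbed FW steps. They reduce the number of parallel rounds, but the total number of FW steps remains of order $1/\epsilon$. Randomized smoothing similarly reduces the number of rounds in nonsmooth optimization (Duchi, Bartlett and Wainwright, 2012; Diakonikolas and Guzmán, 2024). The faster methods of Nesterov (2005) and Dong et al. (2022) for structured nonsmooth sums require access to the structure.

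*Online learning.* Several of our tools are borrowed:

- perturbed leaders (Kalai and Vempala, 2005; Abernethy et al., 2014) and their optimistic form (Suggala and Netrapalli, 2020);
- perturbations built from the data (van Erven, Kotłowski and Warmuth, 2014);
- a finite ensemble of persistent perturbations (Lu and Van Roy, 2017; Janz, Litvak and Szepesvári, 2024);
- acceleration through optimism (Wang and Abernethy, 2018; Cutkosky, 2019);
- the volume and log-determinant arguments of Blum and Kalai (1999) and Hazan, Agarwal and Kale (2007).

Subproblems over a shrunken copy of $\mathcal X$ appear in Doikov and Nesterov (2023).

### 1.2 Our contributions

We introduce ensemble Frank Wolfe (EFW) and prove the rate stated in the abstract (Theorem 1). It requires no strong convexity, active constraint or strict complementarity.

The main new idea is to reserve a small fraction of each step for a recursive call. We prove that the gain from this fraction pays for the jumps that averaging cannot remove.

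A second parameter choice uses $\tilde{\mathcal O}(1/\sqrt\epsilon)$ gradients and $\tilde{\mathcal O}(\epsilon^{-3/4})$ FW steps for fixed $b$, which improves on the FW step count of CGS. Theorem 2 gives the consequence for black-box nonsmooth optimization.

We do not reach the exponent $2$, and we do not know whether our exponent is optimal. The results concern oracle complexity, and the constants are not tuned for practice.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and sums of sets are Minkowski sums. The notation $\mathcal O$ hides absolute constants, while $\tilde{\mathcal O}$ also hides logarithmic factors, none of which involves $d$.

## 2 Preliminaries

The first three assumptions are the usual ones for FW.

**Assumption 1.** (Smoothness.) $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** (Convexity.) $f$ is convex on $\mathbb R^d$.

**Assumption 3.** (Constraint set.) $\mathcal X$ is convex and compact, with diameter at most $D$.

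**Assumption 4.** (Decomposability.) $\mathcal X$ is a finite sum $P_1+\dots+P_n$ of compact convex sets of affine dimension at most $b$, or a Hausdorff limit of such sums. Here $b\ge1$ is an integer.

Only an upper bound $b$ is known to the algorithm. The summands may overlap arbitrarily, and $f$ need not be separable. Ties in FW steps may be broken by any measurable rule.

Assumption 4 is preserved by affine maps, sums and Cartesian products. It holds for the following sets.

- With $b=1$, the zonoids. These include boxes, zonotopes, permutahedra, ellipsoids and the $\ell_p$ balls with $p\ge2$ (Bolker, 1969).
- Products of simplices with $b+1$ vertices, as in multiclass SVM duals.
- Base polytopes of sums of submodular functions that each involve at most $b+1$ elements.
- Reachable sets of discrete-time linear systems with $b$ inputs constrained to compact convex sets.

FW takes $v_{k+1}\in\arg\min_{x\in\mathcal X}\langle\nabla f(x_k),x\rangle$ and sets $x_{k+1}=x_k+\frac2{k+2}(v_{k+1}-x_k)$. Its worst-case rate gains nothing from Assumption 4.

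**Proposition 1.** For every $K$ there is a convex quadratic over a planar square, with a starting point, for which FW has $f(x_K)-f(x^*)\ge\frac{LD^2}{4(K+2)}$.

## 3 Connections between momentum and switching

This section is informal and motivates the algorithm. AFW applies the FW step to a weighted average of past gradients. The analysis of Li et al. (2020) gives
$$f(x_k)-f(x^*)\le\frac{2}{(k+1)(k+2)}\Big[f(x_0)-f(x^*)+L\sum_{\tau<k}\|v_{\tau+1}-v_\tau\|^2\Big].\tag{2}$$
The obstacle is thus the cost of switching between vertices. Three observations control it.

**Observation 1.** Keep $m$ copies of the momentum, and perturb each by its own Gaussian combination of past gradient differences. This perturbation has the right scale and shape on every summand simultaneously. For $m=\infty$, the average switching cost is small enough for full acceleration.

**Observation 2.** For finite $m$, the trajectory may stay where some copies are about to switch. Within one summand, however, it has only $\mathrm{poly}(b)$ degrees of freedom. If the perturbations persist between rounds, it can hold only about $\mathrm{poly}(b)$ copies in this position. The excess cost is then of order $1/m$, rather than the sampling error $1/\sqrt m$.

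**Observation 3.** A point chosen after seeing the new gradient performs better than any fixed point. Giving it weight $c\approx\mathrm{poly}(b)/m$ cancels the excess cost. Finding such a point amounts to solving (1) over a shrunken copy of $\mathcal X$.

If the last problem is solved with $m$ FW steps at rate $m^{-p}$, the error after $N$ rounds is about $N^{-2}+m^{-2-p}/N$. Balancing these terms, with $k\approx Nm$, improves the exponent from $p$ to $2(2+p)/(3+p)$. The positive fixed point of this map is $(\sqrt{17}-1)/2$.

## 4 FW benefits from an ensemble of momenta

EFW is given in Alg. 1, where $A_t=t(t+1)/2$ and $\delta_t=t/A_t$. For a horizon $N\ge1$ and an inner horizon $0\le N'\le\sqrt N/2$, set
$$c=\frac{N'+1}{6\sqrt N}\le\frac14,\qquad \Lambda=12b^2\ln(2bN),\qquad m=\Big\lceil\frac{375\,b\Lambda}{c}\Big\rceil.\tag{3}$$
The rule for $N'$ is specified in Theorem 1.

> **Algorithm 1.** $\mathrm{EFW}(\mathcal X,x_0,N)$, with $x_0\in\mathcal X$
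>
> 1. Let $g_0=\nabla f(x_0)$ and $\ell_0(x)=f(x_0)+\langle g_0,x-x_0\rangle$.
> 2. If $N=0$, **return** a minimizer of $\ell_0$ over $\mathcal X$, together with $\ell_0$.
> 3. Set $\theta_0^j=0$ for $j=1,\dots,m$.
> 4. **For** $t=1,\dots,N$:
>    - $v_t^j\in\arg\min_{x\in\mathcal X}\langle\theta_{t-1}^j+tg_{t-1},x\rangle$ for each $j$, and $v_t=\frac1m\sum_jv_t^j$.
>    - $y_t=(1-\delta_t)x_{t-1}+\delta_tv_t$ and $\mathcal X_t=y_t+c\delta_t(\mathcal X-v_t)$.
>    - $(x_t,\ell_t)=\mathrm{EFW}(\mathcal X_t,y_t,N')$ and $g_t=\nabla\ell_t$.
>    - Draw fresh independent $\gamma_t^j\sim\mathcal N(0,1)$, and set $\theta_t^j=\theta_{t-1}^j+tg_t+\gamma_t^j\,t(g_t-g_{t-1})$.
> 5. **Return** $x_N$ and $\ell=\frac1{A_N}\sum_{t=1}^Nt\,\ell_t$.

Since
$$\mathcal X_t=(1-\delta_t)x_{t-1}+\delta_t\big((1-c)v_t+c\mathcal X\big)\subset\mathcal X,\tag{4}$$
all iterates are feasible. An FW step on $\mathcal X_t$ costs one FW step on $\mathcal X$.

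By induction, $\ell$ is a convex combination of supporting hyperplanes of $f$ at points of $\mathcal X$. Hence the *gap* $f(x)-\min_{\mathcal X}\ell$ of the returned pair $(x,\ell)$ bounds the error of $x$. Only the slopes of the functions $\ell_t$ are needed to run EFW, and the algorithm is affine invariant.

### 4.1 EFW on general problems

Fix a call with $N\ge1$, and condition on its inputs. Define
$$u_t=tg_t,\qquad \Theta_t=\sum_{\tau=1}^tu_\tau,\qquad \Delta_t=t(g_t-g_{t-1}),\qquad \xi_t^j=\sum_{\tau=1}^t\gamma_\tau^j\Delta_\tau,$$
$$\hat\Theta_t=\Theta_t-\Delta_t,\qquad Q=\sum_{t=1}^N\|\Delta_t\|^2,\qquad V=\mathbb EQ.$$
Then $\theta_t^j=\Theta_t+\xi_t^j$, and $v_t^j$ solves the FW step with coefficient $\hat\Theta_t+\xi_{t-1}^j$.

Let $J(\theta)=\min_{x\in\mathcal X}\langle\theta,x\rangle$, which is concave and superadditive. The width of $\mathcal X$ in direction $\theta$ is $w(\theta)=-J(\theta)-J(-\theta)$. Define
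$$\Gamma=J(\Theta_N)-\sum_{t=1}^NJ(u_t)\ge0,\qquad \mathcal R=(1-c)\Big[\sum_{t=1}^N\langle u_t,v_t\rangle-J(\Theta_N)\Big]-c\Gamma.$$
The bracket is the regret of the ensemble, and $\Gamma$ is the gain in Observation 3.

**Lemma 1.** Under Assumptions 1–3, with $e_t=f(x_t)-\min_{\mathcal X_t}\ell_t$,
$$A_N\Big[f(x_N)-\min_{\mathcal X}\ell\Big]\le\mathcal R-\frac{Q}{16L}+\frac{LD^2}{16}+2\sum_{t=1}^NA_te_t.$$

We measure switching through second differences of $J$. With $\gamma\sim\mathcal N(0,1)$, let
$$S(\theta;y)=2J(\theta)-J(\theta+y)-J(\theta-y),\qquad \bar S(\theta;\Delta)=\mathbb E_\gamma S\big(\theta;(1+\gamma)\Delta\big).$$
The switching cost of copy $j$ in round $t$ is $\sigma_t^j=\bar S(\hat\Theta_t+\xi_{t-1}^j;\Delta_t)$. Its average over $j$ is $\sigma_t$.

**Lemma 2.** Under Assumptions 1–3, $\ \mathbb E\mathcal R\le D\sqrt V+\mathbb E\big[\sum_t\sigma_t-c\Gamma\big]$.

### 4.2 EFW acceleration on decomposable sets

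For fixed sequences $(g_t)$ and $(\gamma_t^j)$, the quantities $w$, $\sigma_t^j$ and $\Gamma$ are additive over Minkowski sums. They are also unchanged by translating the set. We can therefore work with one summand at a time.

In Lemmas 3–5, all quantities are computed for a compact convex set $P\subset\mathbb R^{b'}$, $1\le b'\le b$, with nonempty interior and diameter at most $1$. The sequence $(g_t)$ is any bounded random sequence in $\mathbb R^{b'}$ such that $g_0$ is deterministic and $g_t$ is chosen before the $\gamma_t^j$ are drawn.

Put $C_t=\sum_{\tau\le t}\Delta_\tau\Delta_\tau^\top$, and let
$$\sigma_t^\infty=\mathbb E_{\xi\sim\mathcal N(0,C_{t-1})}\,\bar S(\hat\Theta_t+\xi;\Delta_t),$$
where only $\xi$ is averaged. The next three lemmas make the three observations precise.

**Lemma 3.** On every trajectory, $\sum_t\sigma_t^\infty\le9\sqrt{bQ\ln(2N)}$.

**Lemma 4.** Suppose that $V=1$. With probability at least $1-2/N$, for all $t\le N$,
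$$\sigma_t\le2\sigma_t^\infty+\frac\Lambda m\max_j\sigma_t^j+\frac{19}N.$$

**Lemma 5.** Let $s$ be the largest of the norms $\|\Delta_t\|$ and $\|\xi_t^j\|$ over $t\le N$ and $j\le m$. On every trajectory,
$$\sum_t\max_j\sigma_t^j\le375\,b\,\big(\Gamma+3s\ln(2N)\big).$$

Our choice of $m$ makes the multiple of $\Gamma$ produced by Lemmas 4 and 5 cancel against $-c\Gamma$ in Lemma 2. Adding over the summands gives the following bound.

**Lemma 6.** Under Assumptions 1–4, $\ \mathbb E\mathcal R\le\kappa_ND\sqrt V$, where $\kappa_N=K_0\,b^2\ln^{3/2}(2bN)\ge1$ and $K_0$ is an absolute constant.

**Theorem 1.** Let Assumptions 1–4 hold, and let $q=(1+\sqrt{17})/4<1.281$. Use either of the following rules at all levels of the recursion.

1. With $N'=\lfloor N^{1-1/q}/2\rfloor$, EFW uses $\mathcal O(N^q)$ gradients and $\mathcal O\big(b^3N^q\ln(2bN)\big)$ FW steps.
2. With $N'=0$, EFW uses $N+1$ gradients and $\mathcal O\big(b^3N^{3/2}\ln(2bN)\big)$ FW steps.

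In both cases, for every $N\ge1$,
$$\mathbb Ef(x_N)-f(x^*)\le\mathbb E\Big[f(x_N)-\min_{\mathcal X}\ell\Big]=\mathcal O\Big(\frac{b^4\ln^3(2bN)\,LD^2}{N^2}\Big).$$
In particular, the first rule with a budget of $k$ FW steps has expected error
$$\tilde{\mathcal O}\Big(\frac{b^9LD^2}{k^{(\sqrt{17}-1)/2}}\Big).$$

A polynomial dependence on $b$ is necessary for algorithms that average the outputs of FW steps. Indeed, the $b$-dimensional simplex forces error $\Omega(LD^2/k)$ for $k\le b/2$.

For fixed $b$, the gradient count of the second rule is optimal up to logarithms. This is because the Euclidean ball satisfies Assumption 4, and the classical lower bound holds on it even with randomization (Nemirovski and Yudin, 1983; Diakonikolas and Guzmán, 2020).

### 4.3 Beyond FW: nonsmooth sums

FW steps are dual to subgradient queries (Bach, 2015). General $G$-Lipschitz convex functions need $\Omega((GR/\epsilon)^2)$ queries in high dimension, where $R$ bounds the norm of a minimizer. Theorem 1 shows that sums of low-dimensional terms need far fewer, even when the terms are hidden.

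**Theorem 2.** Let $F(a)=\sum_{i=1}^n\phi_i(B_ia)$, with $B_i\in\mathbb R^{b\times d}$ and convex $\phi_i:\mathbb R^b\to\mathbb R$. Suppose that $F$ is $G$-Lipschitz on $\mathbb R^d$ and has a minimizer $a^*$ with $\|a^*\|\le R$. Given $b$, $R/G$ and $N\ge1$, a randomized algorithm makes $\mathcal O(b^3N^q\ln(2bN))$ subgradient queries to $F$ and returns $\hat a$ with
$$\mathbb EF(\hat a)-F(a^*)=\mathcal O\Big(\frac{b^4\ln^3(2bN)\,GR}{N}\Big).$$

Thus $\tilde{\mathcal O}(\mathrm{poly}(b)(GR/\epsilon)^{1.281})$ queries suffice. This covers least absolute deviations, binary and multiclass hinge losses, total variation, and sums of these. The algorithm sees only subgradients of the whole sum.

## 5 Conclusions

Momentum can accelerate FW on sets with flat faces and unstable FW steps. For sums of low-dimensional convex sets, an ensemble of perturbed momenta with a small recursive correction beats the $1/k$ rate by a polynomial factor, uniformly in the dimension. Counting gradients and FW steps together, the best exponent for this class lies between $(\sqrt{17}-1)/2$ and $2$. Its value remains open, even for zonotopes.

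# Appendix

## A Proofs for Section 2

**Proof of Proposition 1.** Take $\mathcal X=\{(\alpha,\beta):|\alpha|+|\beta|\le1\}$, $f(\alpha,\beta)=\alpha^2/2-\beta/(K+2)$ and $x_0=(1,0)$. Then $L=1$ and $D=2$.

At a point $(\alpha,0)$ with $|\alpha|>1/(K+2)$, the FW step returns $(-\operatorname{sgn}\alpha,0)$. By induction, for $k\le K$ we have $x_k=(1/(k+1),0)$ when $k$ is even and $x_k=(-1/k,0)$ when $k$ is odd. Hence $f(x_K)\ge0$, whereas $f(0,1)=-1/(K+2)$. ∎

## B Proofs for Section 4

Concavity of $J$ gives $S\ge0$. Superadditivity shows that $J(\theta+y)-J(\theta)$ lies in $[J(y),-J(-y)]$, an interval of length $w(y)$. Consequently,
$$0\le S(\theta;y)\le w(y),\qquad |S(\theta;y)-S(\theta';y')|\le2w(\theta-\theta')+w(y-y').\tag{5}$$
We also use $\mathbb E(1+\gamma)^2=2$ and $\mathbb E|1+\gamma|\le\sqrt2$. In the setting of Lemmas 3–5, $w(y)\le\|y\|$.

### B.1 Proof of Lemma 1

Let $d_t=f(x_{t-1})-\ell_t(x_{t-1})\ge0$. By (4),
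$$A_tf(x_t)=A_te_t+A_{t-1}\big[f(x_{t-1})-d_t\big]+t\Big[(1-c)\ell_t(v_t)+c\min_{\mathcal X}\ell_t\Big].$$
Sum over $t$ and subtract $A_N\min_{\mathcal X}\ell$. The constant terms of the $\ell_t$ cancel, leaving
$$A_N\Big[f(x_N)-\min_{\mathcal X}\ell\Big]=\mathcal R+\sum_tA_te_t-\sum_tA_{t-1}d_t.\tag{6}$$

The function $f-\ell_t$ is nonnegative and $L$-smooth on $\mathbb R^d$. A gradient step on it shows that $\|\nabla f(x)-g_t\|^2\le2L(f-\ell_t)(x)$ for every $x$. For $t\ge2$, apply this at $x_{t-1}$ to both $\ell_t$ and $\ell_{t-1}$. Since $(f-\ell_{t-1})(x_{t-1})\le e_{t-1}$, we get
$$\|g_t-g_{t-1}\|^2\le4L(d_t+e_{t-1}).$$
As $A_{t-1}\ge t^2/4$, it follows that $A_{t-1}d_t\ge\|\Delta_t\|^2/(16L)-A_{t-1}e_{t-1}$.

Finally, $\|\Delta_1\|\le LD$, because $g_1$ is an average of gradients at points of $\mathcal X$. Substituting these bounds into (6), and using $e_N\ge0$, proves the lemma. ∎

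### B.2 Proof of Lemma 2

Fix $t$ and $j$. Write $\theta=\hat\Theta_t+\xi_{t-1}^j$ and $y=(1+\gamma_t^j)\Delta_t$, so that $\theta_t^j=\theta+y$. We have $\langle\theta,v_t^j\rangle=J(\theta)$ and $\langle\theta-y,v_t^j\rangle\ge J(\theta-y)$. Hence
$$\langle\theta_t^j,v_t^j\rangle\le J(\theta_t^j)+S(\theta;y).$$
Also $\langle\theta_{t-1}^j,v_t^j\rangle\ge J(\theta_{t-1}^j)$. Subtracting gives
$$\langle u_t+\gamma_t^j\Delta_t,v_t^j\rangle\le J(\theta_t^j)-J(\theta_{t-1}^j)+S(\theta;y).$$
The variable $\gamma_t^j$ is independent of $(\theta,\Delta_t,v_t^j)$. Therefore
$$\mathbb E\sum_t\langle u_t,v_t^j\rangle\le\mathbb EJ(\Theta_N+\xi_N^j)+\mathbb E\sum_t\sigma_t^j.$$

Next, $J(\Theta_N+\xi_N^j)\le J(\Theta_N)+\langle\xi_N^j,x_0\rangle+D\|\xi_N^j\|$. The martingale $\xi^j$ satisfies $\mathbb E\xi_N^j=0$ and $\mathbb E\|\xi_N^j\|^2=V$. Averaging over $j$ shows that the bracket in $\mathcal R$ has expectation at most $D\sqrt V+\mathbb E\sum_t\sigma_t$. This bound is nonnegative, so the factor $1-c$ may be dropped. ∎

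### B.3 Proof of Lemma 3

Let $\xi\sim\mathcal N(0,C)$ and $\lambda>0$, and put $r^2=y^\top(C+\lambda I)^{-1}y$. We first show that
$$\mathbb ES(\theta+\xi;y)\le(\|y\|+\sqrt\lambda)\min\{1,r\}.\tag{7}$$
For $r\ge1$ this follows from (5).

Otherwise, set $z=(C+\lambda I)^{-1}y$, $y_1=Cz$ and $\nu^2=z^\top Cz$. Then $\|y_1\|\le\|y\|$ and $\nu^2+\lambda\|z\|^2=r^2$. In particular, $\|y-y_1\|=\lambda\|z\|\le\sqrt\lambda\,r$. By (5), it suffices to prove $\mathbb ES(\theta+\xi;y_1)\le\nu\|y_1\|$.

This is trivial if $\nu=0$, since then $y_1=0$. If $\nu>0$, the variable $Z=\langle z,\xi\rangle/\nu^2$ is Gaussian with density at most $\nu$, and it is independent of $\xi'=\xi-Zy_1$. Given $\xi'$, the function $\psi(a)=-J(\theta+\xi'+ay_1)$ is convex, with slopes in an interval of length $w(y_1)$. Thus
$$\mathbb E\big[S(\theta+\xi;y_1)\mid\xi'\big]\le\nu\int_{\mathbb R}\big[\psi(a+1)+\psi(a-1)-2\psi(a)\big]\,da\le\nu\,w(y_1).$$
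This proves (7).

Now fix a trajectory. We may assume $Q>0$. Take $\lambda=Q/N$ and $r_t^2=\Delta_t^\top(C_{t-1}+\lambda I)^{-1}\Delta_t$. Since $\mathbb E\max\{1,(1+\gamma)^2\}\le3$, (7) yields
$$\sigma_t^\infty\le3(\|\Delta_t\|+\sqrt\lambda)\min\{1,r_t\}.$$
We have $\sum_t(\|\Delta_t\|+\sqrt\lambda)^2\le4Q$, and
$$\sum_t\min\{1,r_t^2\}\le2\sum_t\ln(1+r_t^2)=2\ln\det(I+C_N/\lambda)\le2b\ln(1+N).$$
The Cauchy–Schwarz inequality and $6\sqrt2\le9$ finish the proof. ∎

### B.4 Proof of Lemma 4

The copies are dependent, because $\Delta_t$ can react to earlier perturbations. We handle this by completing their covariance to a fixed matrix.

*Step 1: one test function.* Fix $C\succeq0$ and a measurable $\varphi:\mathbb R^{b'}\to[0,1]$. Define
$$U_t=\prod_{j=1}^m\mathbb E_{\zeta\sim\mathcal N(0,C-C_t)}\,e^{\varphi(\xi_t^j+\zeta)}\quad\text{if }C_t\preceq C,$$
and $U_t=0$ otherwise.

Condition on everything before the draw of the $\gamma_t^j$, which includes $\Delta_t$. If $C_t\preceq C$, then $\gamma_t^j\Delta_t+\zeta$ has law $\mathcal N(0,C-C_{t-1})$. The $\gamma_t^j$ are independent, so the conditional mean of $U_t$ is $U_{t-1}$. Otherwise $U_t=0\le U_{t-1}$.

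Since $e^a\le1+2a$ on $[0,1]$, we obtain $\mathbb EU_t\le U_0\le\exp(2m\mathbb E\varphi(Z))$, where $Z\sim\mathcal N(0,C)$. By the inequalities of Jensen and Markov, for fixed $t$ the following implication fails with probability at most $e^{-\Lambda}$:
$$C_{t-1}\preceq C\ \Longrightarrow\ \frac1m\sum_j\mathbb E_{\zeta\sim\mathcal N(0,C-C_{t-1})}\,\varphi(\xi_{t-1}^j+\zeta)\le2\mathbb E\varphi(Z)+\frac\Lambda m.\tag{8}$$

*Step 2: a finite family.* Since $V=1$, the event $Q\le N$ has probability at least $1-1/N$. On this event, $\|g_\tau-g_0\|\le\sum_i\|\Delta_i\|/i\le2\sqrt N$ for all $\tau$. The vector $\hat\Theta_t$ is a nonnegative combination of the $g_\tau$ with total weight $A_t\le N^2$. Hence
$$\|\hat\Theta_t-A_tg_0\|\le2N^{5/2},\qquad\|\Delta_t\|\le\sqrt N,\qquad\max_j\sigma_t^j\le\sqrt{2N},\qquad\operatorname{tr}C_{t-1}\le N.$$
We approximate these four objects from deterministic finite sets.

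- Choose $\Theta'$ and $\Delta'$ within $1/N$ of $\hat\Theta_t$ and $\Delta_t$, from nets of sizes at most $(5N^{7/2})^b$ and $(3N^{3/2})^b$.
- Let $M$ be the least positive multiple of $1/N$ that is at least $\max_j\sigma_t^j$. There are at most $3N^{3/2}$ possibilities.
- Round each entry of $C_{t-1}$ to the nearest multiple of $1/(bN)^2$, and add $I/(2bN^2)$. The result $C$ satisfies $C\succeq C_{t-1}$ and $\operatorname{tr}(C-C_{t-1})\le1/N^2$. There are at most $(3b^2N^3)^{b^2}$ possibilities.

Including the index $t$, there are at most $(2bN)^{11b^2}$ tuples. Apply (8) to each of them, with
$$\varphi(z)=\min\{1,\bar S(\Theta'+z;\Delta')/M\}.$$
By the choice of $\Lambda$, all these implications hold with probability at least $1-1/N$.

*Step 3: removing the rounding.* By (5), $\bar S$ is $2$-Lipschitz in each argument. For the tuple chosen above, $\mathbb E\|\zeta\|\le1/N$. Therefore
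$$M\,\mathbb E_\zeta\varphi(\xi_{t-1}^j+\zeta)\ge\sigma_t^j-\frac6N,\qquad M\,\mathbb E\varphi(Z)\le\sigma_t^\infty+\frac6N.$$
Multiply (8) by $M$. The claim follows from $M\le\max_j\sigma_t^j+1/N$ and $\Lambda\le m$. ∎

### B.5 Proof of Lemma 5

Fix a trajectory. If $s=0$ the left side vanishes, so assume $s>0$. For $x\in P$, let $Y_\theta(x)=\langle\theta,x\rangle-J(\theta)\ge0$. On $P$ we have
$$|Y_\theta-Y_{\theta'}|\le w(\theta-\theta').\tag{9}$$
Define
$$\mathcal K_t(r)=\{x\in P:Y_{\Theta_t}(x)\le rs\},\qquad H_t=\max_{\mathcal K_t(1)}Y_{u_t},\qquad \Gamma_t=J(\Theta_t)-J(\Theta_{t-1})-J(u_t).$$
Then $\Gamma_t\ge0$ and $\sum_t\Gamma_t=\Gamma$.

Let $W_t(y)$ be the width of $\mathcal K_t(1)$ in direction $y$, so that $W_t(u_t)\le H_t$. For $r\ge1$, shrinking $\mathcal K_t(r)$ by the factor $r$ toward a minimizer of $Y_{\Theta_t}$ places it inside $\mathcal K_t(1)$. Its width in direction $y$ is therefore at most $rW_t(y)$.

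*Step 1: switching costs are bounded by widths.* Let $\theta=\Theta_t-\Delta_t+\xi_{t-1}^j$ and $y=(1+\gamma)\Delta_t$. If $x_\pm$ minimize $\langle\theta\pm y,\cdot\rangle$ over $P$, then $S(\theta;y)\le\langle y,x_--x_+\rangle$. By (9), both points lie in $\mathcal K_t(2+|1+\gamma|)$. Hence, for every $j$,
$$\sigma_t^j\le\mathbb E\big[|1+\gamma|(2+|1+\gamma|)\big]W_t(\Delta_t)\le5W_t(\Delta_t).\tag{10}$$

*Step 2: from differences to gradients.* We claim that, for $t\ge2$,
$$W_t(\Delta_t)\le\Gamma_t+H_t+4H_{t-1}.\tag{11}$$
If $\Gamma_t\ge s$, this follows from $W_t(\Delta_t)\le s$.

Otherwise, the identity $Y_{\Theta_{t-1}}=Y_{\Theta_t}-Y_{u_t}+\Gamma_t$ shows that $\mathcal K_t(1)\subset\mathcal K_{t-1}(2)$. Thus $W_t(u_{t-1})\le2H_{t-1}$. Now (11) follows from $\Delta_t=u_t-\frac t{t-1}u_{t-1}$.

For the first round, $W_1(\Delta_1)\le s$. Also $H_1\le s$, because $u_1=\Theta_1$.

*Step 3: the gain $\Gamma$ pays for the $H_t$.* Set $\eta=1/(b+1)$ and $T=\eta s$, and define
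$$\Psi(\theta)=-T\ln\int_Pe^{-\langle\theta,x\rangle/T}dx,\qquad\beta(\theta)=\Psi(\theta)-J(\theta)=-T\ln\int_Pe^{-Y_\theta(x)/T}dx.$$
Let $\mu_t$ be the probability measure on $P$ with density proportional to $e^{-Y_{\Theta_t}/T}$. The function $\Psi$ is concave, and $\nabla\Psi(\Theta_t)$ is the mean of $\mu_t$. Therefore
$$\int Y_{u_t}\,d\mu_t\le\Psi(\Theta_t)-\Psi(\Theta_{t-1})-J(u_t)=\Gamma_t+\beta(\Theta_t)-\beta(\Theta_{t-1}).\tag{12}$$

Let $\bar x\in\mathcal K_t(1)$ attain $H_t$, and put $P'=(1-\eta)P+\eta\bar x$. On $P'$ we have $Y_{u_t}\ge\eta H_t$. The map $x\mapsto(1-\eta)x+\eta\bar x$ increases $Y_{\Theta_t}$ by at most $\eta s=T$. A change of variables thus gives $\mu_t(P')\ge(1-\eta)^be^{-1}\ge e^{-2}$. Hence
$$H_t\le e^2(b+1)\int Y_{u_t}\,d\mu_t.\tag{13}$$

It remains to bound $\beta(\Theta_N)-\beta(\Theta_1)$. For $A\ge1$, restrict the integral defining $\beta(A\theta)$ to the copy of $P$ shrunk by the factor $A$ toward a minimizer of $Y_\theta$. This gives
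$$\beta(A\theta)\le\beta(\theta)+Tb\ln A\le\beta(\theta)+s\ln A.$$
By (9), $\beta$ is $1$-Lipschitz. Moreover, $\|\Theta_N/A_N-\Theta_1\|\le\sum_{t\ge2}\|\Delta_t\|/t\le s\ln N$. Since $A_N\le N^2$, we get $\beta(\Theta_N)-\beta(\Theta_1)\le3s\ln N$.

Summing (12) and (13) over $t\ge2$ now yields
$$\sum_{t=1}^NH_t\le s+2e^2b\,(\Gamma+3s\ln N).$$
Together with (11), this gives
$$\sum_tW_t(\Delta_t)\le s+\Gamma+5\sum_tH_t\le75\,b\,\big(\Gamma+3s\ln(2N)\big).$$
Inequality (10) completes the proof. ∎

### B.6 Proof of Lemma 6

*Step 1: one summand.* In the setting of Lemmas 3–5, we claim that
$$\mathbb E\Big[\sum_t\sigma_t-c\Gamma\Big]\le\kappa'\sqrt V,\qquad\kappa'=\mathcal O\big(b^{3/2}\ln^{3/2}(2bN)\big).\tag{14}$$
This is clear if $V=0$. Otherwise rescale $(g_t)$ so that $V=1$.

On the event of Lemma 4, Lemmas 3 and 5 and the inequality $375b\Lambda/m\le c$ give
$$\sum_t\sigma_t-c\Gamma\le18\sqrt{bQ\ln(2N)}+3cs\ln(2N)+19.$$
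Doob's inequality gives $\mathbb Es^2\le1+4m\le5m$. Since $c^2m\le375b\Lambda$, we have $c\,\mathbb Es=\mathcal O(\sqrt{b\Lambda})$.

Off that event, (5) gives $\sum_t\sigma_t-c\Gamma\le\sqrt2\sum_t\|\Delta_t\|\le\sqrt{2NQ}$. This case has probability at most $2/N$. By Cauchy–Schwarz, it contributes at most $2$ to the expectation. This proves (14).

*Step 2: a finite sum.* Let $\mathcal X=\sum_iP_i$. Discard summands that are single points, and let $b_i$ and $w_i$ be the dimension and width function of $P_i$.

By John's theorem, the symmetric body $P_i-P_i$ lies between an ellipsoid and its dilate by $1/\sqrt b$. Hence there is an injective linear map $T_i:\mathbb R^{b_i}\to\mathbb R^d$ onto the span of $P_i-P_i$ with
$$\|T_i^\top y\|/\sqrt b\le w_i(y)\le\|T_i^\top y\|\qquad\text{for all }y.$$
A translate of $P_i$ is the image under $T_i$ of a body of diameter at most $1$. Apply (14) to this body and the sequence $(T_i^\top g_t)$. With $\Sigma=\mathbb E\sum_t\Delta_t\Delta_t^\top$, additivity gives
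$$\mathbb E\Big[\sum_t\sigma_t-c\Gamma\Big]\le\kappa'\sum_i\sqrt{\operatorname{tr}(T_i^\top\Sigma T_i)}.$$

We bound the last sum by the Gaussian argument behind the little Grothendieck inequality. Every centered Gaussian vector $Z$ satisfies $(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E\|Z\|$, by Jensen's inequality applied to the absolute values of its coordinates. Taking $\zeta\sim\mathcal N(0,\Sigma)$, we obtain
$$\sum_i\sqrt{\operatorname{tr}(T_i^\top\Sigma T_i)}\le\sqrt{\frac{\pi b}2}\sum_i\mathbb Ew_i(\zeta)=\sqrt{\frac{\pi b}2}\,\mathbb Ew(\zeta)\le\sqrt{\frac{\pi b}2}\,D\sqrt V.$$
Therefore
$$\mathbb E\Big[\sum_t\sigma_t-c\Gamma\Big]\le\kappa'\sqrt{\pi b/2}\;D\sqrt V.\tag{15}$$

*Step 3: limits.* The proof of (15) did not use how $(g_t)$ was generated. If $\mathcal X$ is a limit of finite sums, keep the sequence generated by EFW on $\mathcal X$, and apply (15) to the approximating sets. Their diameters converge to that of $\mathcal X$. Their functions $J$ converge with error at most $\|\theta\|$ times the Hausdorff distance. All arguments of $J$ are integrable, so (15) passes to the limit.

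Combining (15) with Lemma 2 proves the claim. ∎

### B.7 Proof of Theorem 1

*Accuracy.* Let $\rho(N)$ be the least number such that the expected gap is at most $\rho(N)LD^2$ on all inputs satisfying Assumptions 1–4. Smoothness gives $\rho(0)\le1/2$.

Each $\mathcal X_t$ satisfies Assumption 4 and has diameter at most $c\delta_tD$. Since $A_t\delta_t^2\le2$, we have $A_t\mathbb Ee_t\le2c^2\rho(N')LD^2$. By Lemma 6,
$$\mathbb E\mathcal R-\frac V{16L}\le\kappa_ND\sqrt V-\frac V{16L}\le4\kappa_N^2LD^2.$$
Lemma 1 therefore yields
$$A_N\rho(N)\le4\kappa_N^2+\frac1{16}+4Nc^2\rho(N').$$
Using $A_N\ge(N+1)^2/4$ and the value of $c$, we obtain
$$(N+1)^2\rho(N)\le17\kappa_N^2+\frac12(N'+1)^2\rho(N').$$
Since $N'<N$ and $\kappa_N$ is increasing, induction gives $\rho(N)\le34\kappa_N^2/(N+1)^2$.

*Cost.* The numbers of FW steps and gradients satisfy
$$k(N)=N\big(m+k(N')\big),\qquad h(N)=1+Nh(N'),\qquad k(0)=h(0)=1.$$
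The counts for the second rule follow at once.

For the first rule, the equation $2q^2-q-2=0$ gives $1/q-1/2=q-1$. Since $N'+1\ge N^{1-1/q}/2$, we have $1/c\le12N^{q-1}$. With $\lambda_N=4500\,b^3\ln(2bN)$, it follows that $m\le13\lambda_NN^{q-1}$. Also $(N')^q\le N^{q-1}/2$.

Induction now gives $k(N)\le1+28\lambda_NN^q$, because
$$k(N)\le N\big(13\lambda_NN^{q-1}+1+14\lambda_NN^{q-1}\big)\le28\lambda_NN^q.$$
In the same way, $h(N)\le1+2N^q$.

Given a budget $k$, take the largest $N\ge1$ with $1+28\lambda_NN^q\le k$, or $N=0$ if there is none. The last bound of the theorem follows from $2/q=(\sqrt{17}-1)/2$ and $4+6/q<9$. ∎

### B.8 Proof of Theorem 2

*The FW problem.* Put $F_i(a)=\phi_i(B_ia)$ and $\lambda=RN/G$. For $r\ge\lambda G$, let $P_i\subset\mathbb R^{d+1}$ be the closed convex hull of
$$\big\{\big(z,\langle z,a\rangle-F_i(a)\big):\ \|a\|\le r,\ z\in\partial F_i(a)\big\}.$$
This set is compact and has dimension at most $b+1$. Let $\mathcal X=\sum_iP_i$. Every $(z,\omega)\in\mathcal X$ satisfies
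$$\langle z,a\rangle-\omega\le F(a)\qquad\text{for all }a,\tag{16}$$
which forces $\|z\|\le G$.

If $\|a\|\le r$ and $z\in\partial F(a)$, the sum rule gives a point $(z,\omega)\in\mathcal X$ with equality in (16). This point solves the FW step for every positive multiple of $(-a,1)$.

Run EFW, with the first rule and with $b+1$ in place of $b$, on
$$f(z,\omega)=\frac\lambda2\|z\|^2+\omega.$$
Start from the point given by a subgradient of $F$ at $0$.

*Implementation.* All gradients have the form $(\lambda z,1)$. Thus every $\Delta_t$ has last coordinate zero, and every FW coefficient has a positive last coordinate. The values of $\omega$ are never needed. EFW can therefore be executed with one subgradient query per FW step, by rules that do not involve $r$. Write the returned slope as $(-\hat a,1)$, so that $\|\hat a\|\le\lambda G$.

This execution agrees with a valid run on $\mathcal X$ as long as all queries have norm at most $r$. Their norms are at most a constant depending on $N$, $\lambda$ and $G$, times $1+\max|\gamma|$, where the maximum is over the finitely many Gaussian draws. Hence the probability of disagreement tends to zero as $r\to\infty$. Since $F(\hat a)-F(a^*)\le G(\lambda G+R)$ always holds, it suffices to bound the error of the valid run uniformly in $r$.

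*Error.* Each supporting hyperplane of $f$ has a nonpositive constant term. Thus $\ell(z,\omega)\le\omega-\langle\hat a,z\rangle$, and so $\min_{\mathcal X}\ell\le-F(\hat a)$. By (16), every point of $\mathcal X$ satisfies
$$f(z,\omega)\ge\frac\lambda2\|z\|^2+\langle z,a^*\rangle-F(a^*)\ge-\frac{R^2}{2\lambda}-F(a^*).$$
Consequently, $F(\hat a)-F(a^*)$ is at most the gap plus $R^2/(2\lambda)$.

By affine invariance, we may shrink the last coordinate before applying Theorem 1. The theorem then applies with $L=\lambda$ and $D\le3G$, giving
$$\mathbb EF(\hat a)-F(a^*)\le\mathcal O\Big(\frac{b^4\ln^3(2bN)\,\lambda G^2}{N^2}\Big)+\frac{R^2}{2\lambda}.$$
Substituting $\lambda=RN/G$ completes the proof. ∎
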